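# Adaptive Sampling of Autocorrelated Data Can Hide a Change with Non-Centrality of Order $q\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a few sensors of a linear Gaussian state space model can be read at each time, it is natural to choose them adaptively and to monitor a generalized likelihood ratio test (GLRT) statistic. Xu, Xian, Zhang and Liu assign this statistic a chi-square law and measure detection power by its non-centrality. We determine how far such statements can hold uniformly over sampling rules. For independent data, adaptivity is known to cost only $O(\log\log n)$ after $n$ steps.

For every $q\ge3$ and $n\ge4$, we construct a system with $q$ states, $q$ sensors and one lag of memory, together with a sampling rule, under which the in-control statistic is at least $(q-2-o(1))\log n$ with high probability. Under the same rule, a random change acquires this much non-centrality, yet no test has appreciable power against it. This system depends on $n$. For large $q$, one fixed system with unit roots gives the coefficient $q-O(q^{3/4})$, and there the change stays hidden forever. For shifts of norm at most one in an $r$-dimensional subspace, an upper bound shows that the worst-case leading term is exactly $(r-1)\log n$. The sampling rules are built for these examples and differ from the rule of Xu et al.

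## I. Introduction

Monitoring systems often have more sensors than they can read at once, because power or bandwidth is scarce. A monitoring scheme must then decide which variables to observe, as well as when to raise an alarm.

Such data have two features. First, the schedule depends on earlier observations, so classical sampling distributions need not apply. For finitely many independent streams the effect is mild: thresholds of order $\log\log n$ are valid under every sampling rule [15]. Second, the streams are autocorrelated. A Kalman filter whitens them, which suggests that the independent case remains a good guide.

Xu et al. [1] treat both features in their scheme AUCRSS. Their Propositions 1 and 2 give the GLRT statistic a chi-square law in control (IC) and a non-central chi-square law after a change. Their confidence region uses a chi-square quantile, their sampling rule takes the non-centrality as its reward, and their Theorem 2 evaluates the scheme by this reward. These laws are exact for a schedule fixed in advance. We ask how much they must be weakened to cover adaptive schedules, and whether a different test could do better.

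The independent case turns out to be a poor guide. What a sensor measures after filtering depends on the sensors read before it. A short sequence of almost uninformative readings can therefore tune the next measurement with high precision, and finitely many sensors behave like a continuum.

Our contributions are as follows. (i) We build systems with $q\ge3$ states, one lag of memory and a gain parameter $L$, in which a sampling rule hides non-centrality $(q-2-o(1))\log L^2$ at any given horizon $n\ge L^2$. (ii) For large $q$, we build one integer system with unit roots in which the hidden non-centrality grows at least like $(q-O(q^{3/4}))\log n$. (iii) For bounded shifts in a subspace, we prove upper bounds that match the leading constant of the first construction. (iv) We derive limits on tests, confidence regions and control limits that are meant to be valid for all sampling rules.

Section II discusses earlier work, and Section III fixes the model. Section IV gives the constructions and results, and Section V concludes. The study is analytical, with all proofs in the Appendix.

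## II. Related Work

### A. Change detection with partial observations

Liu, Mei and Shi [2] proposed adaptive sampling for monitoring many streams. Asymptotically optimal procedures are available under temporal or conditional independence [3]–[5]. For fully observed linear systems, the GLRT on Kalman innovations goes back to Willsky and Jones [6], and [7] gives a recent efficient version for autoregressions. The scheme of [1] combines these two lines.

### B. Inference from adaptively collected data

The IC statistic is a self-normalized martingale. Lai and Wei [8] showed that adaptive regression introduces logarithmic terms. The method of mixtures gives bounds of order $q\log n$ [9], [10], and [11] gives bounds in terms of a condition number. Our upper bound is an application of this method.

The closest lower bounds are those of Lattimore [12] in continuous time, Khamaru et al. [13] for minimax inference, and Chen et al. [14] for unregularized statistics. They let the experimenter choose real-valued regressors as functions of the data. The device of choosing regressors orthogonal to a running estimate comes from this literature.

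With finitely many independent arms the device is unavailable, and the cost falls to $O(\log\log n)$, as shown by Kaufmann and Koolen [15]. What is new here is that a time-invariant Gaussian system, with at most $q$ sensors read one at a time, restores the logarithmic cost, including its leading constant.

## III. Problem Formulation

We use the model of [1], rescaled so that both noises are standard:
$$
X_0=w_0,\qquad X_t=\mathbf AX_{t-1}+f+w_t,\qquad Y_t=\mathbf CX_t+v_t\quad(t\ge1).
$$
Here $w_t\sim N(0,I_q)$ and $v_t\sim N(0,I_p)$ are independent, and $\mathbf A,\mathbf C$ are known. The shift $f$ enters at time 1, and $f=0$ is the IC condition. A *sampling rule* chooses a set $Z(t)$ of $m$ coordinates of $Y_t$, using earlier observations and possibly independent randomization. Write $P_f$ for the law of the record.

For a fixed schedule, the stacked observations are $y=Bf+\Phi\xi$, where $\xi$ collects all the noise variables. Put
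$$
\Gamma=\Phi\Phi'\succeq I,\qquad W_n=B'\Gamma^{-1}B,\qquad S_n=B'\Gamma^{-1}y .
$$
Under a sampling rule we evaluate these at the realized schedule. The rule contributes only likelihood factors that do not involve $f$, so
$$
\Lambda_n(f):=\frac{dP_f}{dP_0}=\exp\left(f'S_n-\tfrac12f'W_nf\right).
$$
In the notation of [1], $W_n=\Sigma_f(n,0)^{-1}$. The GLRT statistic and the non-centrality are
$$
\ell_n=\sup_f2\log\Lambda_n(f),\qquad c_n(f)=f'W_nf .
$$
For a subspace $\mathcal F$ of possible shifts, let $\ell_n^{\mathcal F}\le\ell_n$ denote the maximum over $f\in\mathcal F$ with $|f|\le1$.

Given the past and $Z(t)$, the standardized Kalman innovation $\eta_t$ has law $N(U_tf,I)$ under $P_f$, where $U_t$ depends only on $Z(1),\dots,Z(t)$. We have $W_n=\sum_tU_t'U_t$ and $S_n=\sum_tU_t'\eta_t$. Thus $2\log\Lambda_n(f)=c_n(f)+2\psi_n$, where $\psi_n$ is a $P_f$-martingale with conditionally Gaussian increments and predictable variation $c_n(f)$. Markov's inequality for $\exp(\pm\lambda\psi_n-\lambda^2c_n(f)/2)$ gives, for $\lambda>0$,
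$$
P_f\Big(|2\log\Lambda_n(f)-c_n(f)|>\lambda c_n(f)+\tfrac2\lambda\log\tfrac2\varepsilon\Big)\le\varepsilon. \tag{1}
$$

Throughout, $\varepsilon\in(0,1)$, the letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$. Remainders are expressed through
$$
\rho(r,\kappa)=r\big(\log(2r)+\sqrt{\log\kappa}\big),
$$
which is $o(\log\kappa)$ for fixed $r$.

## IV. Methodology

We first give two tools, then the two constructions, and finally the upper bounds and the consequences for monitoring.

### A. Bounding the non-centrality

Say that a noise vector $\xi$ *imitates* $f$ if $\Phi\xi=Bf$. This means that the IC system driven by $\xi$ reproduces the mean of every reading under the shift $f$. Call $|\xi|^2$ the *cost* of the imitation. The following standard facts let us avoid the Kalman recursion.

**Proposition 1.** *Fix a schedule.*

*(a) The non-centrality $c_n(f)$ is the least cost of imitating $f$. In particular, $W_n\preceq nI$.*

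*(b) If the nonzero linear statistics $\omega_i'y$ are uncorrelated, then*
$$
c_n(f)\ge\sum_i\frac{(\omega_i'Bf)^2}{\operatorname{Var}(\omega_i'y)}.
$$

These are deterministic statements about a schedule, so they also hold for the schedule that a rule realizes.

### B. Hiding a random change

Let $\pi$ be the law of $f=\theta+g$. Here $\theta$ is fixed, and $g$ is $N(0,s^2I_d)$ on $d$ chosen coordinates and zero elsewhere. A superscript $\circ$ restricts a matrix to these coordinates. Write $P_\pi$ for the joint law of $f$ and the record, and $Q=\int P_f\,\pi(df)$ for the law of the record alone.

Cut time into deterministic blocks, and suppose that the schedule in each block is a function of the earlier blocks. Let $\mu_a$ be the posterior mean of $f$ before block $a$. Let $\Sigma_a=(s^{-2}I+W^\circ)^{-1}$ be the posterior covariance of its random coordinates at that time. Let $\Omega_a$ be the increment of $W$ over the block, and put $\lambda_a=\operatorname{tr}(\Sigma_a\Omega_a^\circ)$.

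**Lemma 1.** *(a) On any finite or infinite initial sequence of blocks,*
$$
\mathrm{KL}(Q\|P_0)\le\tfrac12\sum_a\mathrm E_\pi\big[\mu_a'\Omega_a\mu_a+\lambda_a^2\big].
$$
*(b) For each $n$ and $x>0$, with $P_\pi$-probability at least $1-2e^{-x}$,*
$$
2\log\Lambda_n(f)\ge\log\det(I+s^2W_n^\circ)-2d-6x .
$$

We therefore want blocks that are informative about $g$ but almost blind in the direction $\mu_a$. Such blocks build up a large likelihood ratio at the true shift, while the record still looks IC.

### C. A system with one lag of memory

For $q\ge3$ and $L\ge2$, define the system $\mathcal S_L$ by $p=q$, $m=1$ and $\mathbf A=Le_2e_1'$. Its sensors read
$$
Lx_1-\tfrac12x_2,\qquad Lx_1+\tfrac12x_2,\qquad x_j-x_2\quad(3\le j\le q).
$$
The matrix $\mathbf C$ is invertible. Since $\mathbf A^2=0$, outputs two or more steps apart are independent. We call the last $q-2$ sensors *probes*, and take $\mathcal F=\{f:f_1=0\}$.

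The prior has $f_1=0$, $f_2=b$ and independent $f_j\sim N(b,s^2)$ for $j\ge3$. The parameters $b,s>0$ are chosen in Appendix B. Let $T=\lceil\log_2L\rceil$.

> **Algorithm 1: Sampling in $\mathcal S_L$.** Take $j=3,\dots,q$ in rotation, and for each run the following block.
>
> 1. Compute the posterior mean $\mu$. Let $u$ be the point of $[0,2]$ nearest to $\mu_j/b$.
> 2. Set $u_{T+1}=u$. For $t=T,\dots,1$, set $\sigma_t=\operatorname{sign}(u_{t+1}-1)$ and $u_t=2|u_{t+1}-1|$, with $\operatorname{sign}0=1$.
> 3. At steps $t=1,\dots,T$, read the sensor $Lx_1-\sigma_tx_2/2$.
> 4. At step $T+1$, read probe $j$.

**Proposition 2.** *The information increment $\Omega$ of such a block satisfies*
$$
f'\Omega f\le(f_j-uf_2)^2+(T+1)f_2^2/L^2\qquad(f\in\mathcal F).
$$
*The only nonzero entry of $\Omega^\circ$ is $\Omega_{jj}\in[1/6,1]$.*

The signs are the digits of $u$ under the tent map. Reading them out turns the probe into a measurement of $f_j-uf_2$, for any desired $u\in[0,2]$. This takes only logarithmically many steps.

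**Theorem 1.** *Consider $\mathcal S_L$ at a horizon $n\ge L^2$, and put*
$$
R_L=(q-2)\log L^2-C_\varepsilon\,\rho(q,L^2).
$$
*For suitable $b$ and $s$, Algorithm 1 has the following two properties. The total variation distance between $Q$ and $P_0$ on the first $n$ readings is at most $\varepsilon$. Moreover,*
$$
P_\pi\big(|f|\le1,\ c_n(f)\ge R_L,\ 2\log\Lambda_n(f)\ge R_L\big)\ge1-\varepsilon .
$$

Taking $L=\sqrt n$ gives hidden non-centrality $(q-2-o(1))\log n$.

### D. A fixed system

The gain $L=\sqrt n$ grows with the horizon. We now remove this dependence by encoding $u$ in the times of the readings.

Fix integers $d\ge1$ and $J\ge3$, and let $D=24J^2$. The state contains $D$ stochastic polynomial trends. Trend $i$ has $J$ coordinates, which obey
$$
\zeta^i_l(t)=\zeta^i_l(t-1)+\zeta^i_{l+1}(t-1)+\text{noise},\qquad \zeta^i_{J+1}\equiv0 .
$$
We call $\zeta_1^i$ its *level*. There are also $d+2$ memoryless coordinates $x_0,x_1,\dots,x_d,x_*$, whose rows and columns in $\mathbf A$ vanish. With $m=1$, the sensors are:

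- *pins* $(i,l)$, reading $\zeta^i_1+lx_0$, for $1\le i\le D$ and $0\le l<J$;
- *probes* $j$, reading $\sum_i\zeta^i_1+x_j$, for $1\le j\le d$;
- an *idle* sensor, reading $x_*$.

Thus $q=24J^3+d+2$ and $p=q-1$. Both matrices have integer entries, and the eigenvalues of $\mathbf A$ are 0 and 1. Let $\mathcal F$ consist of the shifts $(f_0,\dots,f_d)$ of the coordinates $x_0,\dots,x_d$.

**Theorem 2.** *In this system, for every $\varepsilon$ there are a sampling rule and a prior $\pi$ on $\mathcal F$ with the following properties. The total variation distance between $Q$ and $P_0$ on the whole infinite record is at most $\varepsilon$. With $P_\pi$-probability at least $1-\varepsilon$, we have $|f|\le1$ and*
$$
\liminf_{n\to\infty}\frac{\min\{c_n(f),\,2\log\Lambda_n(f)\}}{\log n}\ge\Big(1-\frac1J\Big)d .
$$
*Consequently, $\liminf_n\ell_n^{\mathcal F}/\log n\ge(1-1/J)d$ with $P_0$-probability at least $1-2\varepsilon$.*

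For large $q$, choose $J=\lceil q^{1/4}\rceil$ and $d=q-24J^3-2$. The coefficient is then $q-O(q^{3/4})$. The theorem also shows that a non-centrality tending to infinity does not ensure that an unknown shift can ever be detected.

### E. Upper bounds

If $\mathbf A$ is stable, meaning that its spectral radius is below one, define
$$
K=1+\sup_{|z|=1}\|\mathbf C(I-z\mathbf A)^{-1}\|^2 .
$$
This is the peak of the output spectrum relative to the measurement noise. Let $t_0\ge0$ be the least integer with $\sum_{t>t_0}\|\mathbf C\mathbf A^t(I-\mathbf A)^{-1}\|^2\le1$.

**Theorem 3.** *Fix a system, a horizon $n$ and a subspace $\mathcal F$ of dimension $r\ge1$. Choose any applicable row of the following table.*

| Case | $\kappa$ | $\beta$ |
|---|---|---|
| (i) any $\mathbf A$ | $n+1$ | $0$ |
| (ii) stable $\mathbf A$ | $11K$ | $pt_0+p\log(3+\log_2n)$ |
| (iii) $\mathbf A=0$ | $2$ | $\binom pm\log(3+\log_2n)$ |

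*Put $R=(r-1)\log\kappa+C_\varepsilon[\rho(r,\kappa)+\beta]$. Under every sampling rule, $P_0(\ell^{\mathcal F}_n>R)\le\varepsilon$. There is also a test of level $\varepsilon$, the same for all rules, such that*
$$
P_f\big(\text{the test accepts},\ c_n(f)>R\big)\le\varepsilon\qquad(f\in\mathcal F,\ |f|\le1).
$$
*If $\mathcal F=\mathbb R^q$, then also $P_0(\ell_n>R,\ W_n\succeq I)\le\varepsilon$.*

Case (iii) recovers the known order for independent data and is included for comparison.

In $\mathcal S_L$ we have $r-1=q-2$, $L^2\le K\le CqL^2$ and $t_0\le1$. For fixed $q$, Theorem 1 with $L^2=n$ therefore matches the leading term $(r-1)\log n$ of case (i). It also matches the leading term $(r-1)\log K$ of case (ii) whenever $L\to\infty$, $n\ge L^2$ and $\log\log n=o(\log L)$.

Case (ii) gives $R=O(\log\log n)$ for each fixed stable system. Hence the system in Theorem 2 could not have been stable.

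### F. Consequences for monitoring

**Corollary 1.** *Under the system and rule of Theorem 1, the following hold.*

*(a) $P_0(\ell_n\ge\ell^{\mathcal F}_n\ge R_L)\ge1-2\varepsilon$.*

*(b) For every test of level $\alpha$, some $f\in\mathcal F$ with $|f|\le1$ satisfies*
$$
P_f\big(\text{the test accepts},\ c_n(f)\ge R_L\big)\ge1-\alpha-2\varepsilon.
$$

*(c) Suppose that a confidence region has coverage at least $1-\alpha$ for all $f$. With $P_0$-probability at least $1-2\alpha-2\varepsilon$, it contains both $0$ and a point $f$ with $f'W_nf\ge R_L$.*

Parts (a) and (b) limit any extension of Propositions 1 and 2 of [1] to arbitrary sampling rules. Part (c) shows that changing the center or shape of their confidence region cannot avoid the inflation.

The chart of [1] alarms at the first $t$ for which $\ell(t,k)>h$ for some $k$ with $m_2<t-k<m_1$. Here $\ell(t,k)$ is the statistic at time $t$ for a shift entering at time $k+1$.

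**Corollary 2.** *Let $n\ge4$ and $m_2<n<m_1$. In $\mathcal S_{\sqrt n}$ there is a sampling rule under which the IC mean run length is at most $4n$ whenever*
$$
h<(q-2)\log n-C\rho(q,n).
$$
*By contrast, for fixed $q$ there is a limit $h=(4+o(1))\log n$ that gives IC mean run length above $4n$ for every system and every deterministic schedule.*

**Remark 1.** These results concern guarantees that hold for all sampling rules. We do not show that the particular rule of AUCRSS suffers this inflation. Xu et al. set their control limit by simulating their own rule, so their experiments are not contradicted.

## V. Conclusion

With finitely many sensors, autocorrelation can raise the cost of adaptive sampling from order $\log\log n$ to order $\log n$. For shifts of norm at most one in a subspace of dimension $r\ge2$, the worst-case leading term over systems and rules is $(r-1)\log n$. One lag of memory attains it when the system may depend on $n$. Fixed systems with unit roots come arbitrarily close to the same coefficient.

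Two questions remain open. When all $q$ directions of shift are allowed, our bounds leave the coefficient between $q-2$ and $q-1$. We also do not know whether the upper confidence region rule can itself be driven to logarithmic inflation.

## Appendix

### A. Proofs of Proposition 1 and Lemma 1

*Proposition 1.* The least-norm solution of $\Phi\xi=Bf$ is $\Phi'\Gamma^{-1}Bf$, and its squared norm is $c_n(f)$. Taking $w_t=f$ for $1\le t\le n$, with all other noises zero, gives an imitation of cost $n|f|^2$. Part (b) is Bessel's inequality for $\Gamma^{-1/2}Bf$ and the orthogonal vectors $\Gamma^{1/2}\omega_i$. ∎

*Lemma 1.* Stack the innovations of block $a$. Given the past and $f$, they have law $N(Uf,I)$ with $U'U=\Omega_a$. Under $P_0$ their conditional law is $N(0,I)$. Under $Q$ it is Gaussian with mean $U\mu_a$, and its covariance has eigenvalues $1+\gamma_i$, where $\gamma_i\ge0$ and $\sum_i\gamma_i=\lambda_a$. The conditional divergence is
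$$
\tfrac12\Big[\mu_a'\Omega_a\mu_a+\sum_i\big(\gamma_i-\log(1+\gamma_i)\big)\Big]\le\tfrac12\big[\mu_a'\Omega_a\mu_a+\lambda_a^2\big].
$$
The chain rule gives (a) for finitely many blocks. The divergence on the infinite record is the limit of the finite ones.

For (b), let $M_n=\int\Lambda_n\,d\pi=dQ/dP_0$. The ratio of the posterior density to the prior density at $f$ is $\Lambda_n(f)/M_n$. Both densities are Gaussian, so
$$
2\log\Lambda_n(f)=2\log M_n+\log\det(I+s^2W_n^\circ)-V+|g|^2/s^2,
$$
where $V$ is the posterior quadratic form evaluated at $g$. Under $P_\pi$ we have $V\sim\chi^2_d$, and therefore
$$
P_\pi(V\ge2d+4x)\le2^{d/2}e^{-d/2-x}\le e^{-x}.
$$
Also $Q(M_n\le e^{-x})=\mathrm E_0[M_n;\,M_n\le e^{-x}]\le e^{-x}$. Together these prove (b). ∎

### B. Proofs of Proposition 2 and Theorem 1

*Proposition 2.* Number the steps of the block $1,\dots,T+1$, and write $F_t=Lw_{1,t}$. For $f\in\mathcal F$ the readings are
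$$
y_t=F_t-\tfrac{\sigma_t}2(F_{t-1}+f_2+w_{2,t})+v_t\qquad(1\le t\le T),
$$
$$
y_{T+1}=f_j-f_2-F_T+w_{j,T+1}-w_{2,T+1}+v_{T+1}.
$$
The block involves $F_0,\dots,F_T$ but not $F_{T+1}$. Different blocks thus involve disjoint noise variables. Hence $\Gamma$ is block diagonal, and Proposition 1 applies to each block separately.

By construction, $u_t\in[0,2]$ and $u_{t+1}=1+\sigma_tu_t/2$. Choose
$$
F_t=(1-u_{t+1})f_2\quad(0\le t\le T),\qquad v_{T+1}=f_j-uf_2,
$$
and set all other noises to zero. Then
$$
F_t-\tfrac{\sigma_t}2F_{t-1}=-\tfrac{\sigma_t}2f_2,\qquad -F_T+v_{T+1}=f_j-f_2 ,
$$
so this choice imitates $f$. Since $|w_{1,t}|\le|f_2|/L$, its cost is at most the stated bound. Taking $f=e_j$ gives $\Omega_{jj}\le1$.

For the lower bound, set $\omega_T=1$ and $\omega_{t-1}=\sigma_t\omega_t/2$. In the statistic $y_{T+1}+\sum_{t=1}^T\omega_ty_t$, the terms in $F$ telescope to $-\omega_0F_0$, and $|\omega_0|=2^{-T}\le1/L$. Its variance is therefore at most $1+3+\frac54\cdot\frac43<6$. Its mean at $f=e_j$ is 1, so $\Omega_{jj}\ge1/6$. No other coordinate among $f_3,\dots,f_q$ enters the block. ∎

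*Theorem 1.* Put $d=q-2$ and
$$
\delta=\frac{\varepsilon^2}{20},\qquad s^2=\frac{\delta L^2}{nq\log L}\le1,\qquad b^2=4s^2\log L .
$$
Run the algorithm to the end of the block containing time $n$. This takes at most $n$ blocks and at most $2n$ steps.

**Step 1: The record looks IC.** In each block, $\mu_2=b$ and $|\mu_j-ub|=(|\mu_j-b|-b)_+$. By Jensen's inequality,
$$
\mathrm E_\pi(\mu_j-ub)^2\le\mathrm E(|g_j|-b)_+^2\le s^2e^{-b^2/(2s^2)}=s^2/L^2 .
$$
The second inequality uses $\varphi(x+z)\le\varphi(x)e^{-z^2/2}$ for the standard normal density $\varphi$ and $x,z\ge0$. Proposition 2 now gives
$$
\sum_a\mathrm E_\pi\,\mu_a'\Omega_a\mu_a\le\frac{ns^2+2nb^2}{L^2}=\frac{\delta}{q\log L}+\frac{8\delta}q\le4\delta .
$$

The $i$th block for a given probe has $\lambda_a\le(s^{-2}+(i-1)/6)^{-1}$. Hence
$$
\sum_a\lambda_a^2\le d(s^4+6s^2)\le\frac{7\delta}{\log L}\le11\delta .
$$
Lemma 1(a) gives $\mathrm{KL}(Q\|P_0)\le8\delta$. By Pinsker's inequality, the total variation distance is at most $2\sqrt\delta\le\varepsilon$.

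**Step 2: The non-centrality is large.** By time $n$, each probe has completed at least $\lfloor n/(d(T+1))\rfloor$ blocks. Since $s\le1$,
$$
\log\det(I+s^2W_n^\circ)\ge d\log\frac{s^2n}{6d(T+1)}\ge d\log L^2-C_\varepsilon\,\rho(q,L^2).
$$
By Lemma 1(b), $2\log\Lambda_n(f)$ obeys a bound of the same form except with probability $\varepsilon/3$. Apply (1) with $\lambda=(\log L)^{-1/2}$ and error $\varepsilon/3$. This transfers the bound to $c_n(f)$, with a further loss of at most $C_\varepsilon q\sqrt{\log L}$.

Finally, $\mathrm E|f|^2\le qs^2(4\log L+1)\le6\delta$, so $P_\pi(|f|>1)\le\varepsilon/3$. A union bound completes the proof. ∎

### C. Proof of Theorem 2

In this proof, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $J$ and $d$. The prior has $f_0=b$ and independent $f_j\sim N(b,s^2)$ for $1\le j\le d$, where $b=\sqrt s$. We will take $s$ small.

**Step 1: The cost of bending a trend.** Let $\Delta$ be the forward difference. Any sequence $\phi$ can be realized as the level of a trend. The state is $(\phi,\Delta\phi,\dots,\Delta^{J-1}\phi)(t)$, and the only noise at time $t$ is $\Delta^J\phi(t-1)$, in the last coordinate.

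Fix a smooth function $\chi$ that equals 1 on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Let $P$ be a polynomial of degree at most $e<J$ whose coefficients are bounded by $M$ in absolute value. For $G\ge8J$, put $\phi(t)=P(t)\chi(t/G)$. Leibniz's rule gives $|\phi^{(J)}|\lesssim MG^{e-J}$, and so
$$
\sum_t|\Delta^J\phi(t)|^2\lesssim M^2G^{2e+1-2J}. \tag{2}
$$

**Step 2: A pattern that encodes $u\in[0,2]$.** For an integer $k\ge1$, use Gödel's moduli $\nu_i=1+i\,D!\,k$, $1\le i\le D$. They are pairwise coprime. Indeed, a prime dividing both $\nu_i$ and $\nu_{i'}$ cannot divide $D!\,k$, so it divides $i-i'$ and hence $D!$, a contradiction.

By the Chinese remainder theorem, every integer multiple of $1/\prod_i\nu_i$ equals $\sum_it_i/\nu_i$ for integers $t_i$ with $0\le t_i<\nu_i$ for $i\ge2$. If the multiple is bounded, so is $t_1/\nu_1$. Define the lines
$$
P_i(t)=\frac1{\nu_i}\Big(\frac{t-i}{D+1}+t_i\Big).
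$$
Since $\prod_i\nu_i\ge k^D$, we can choose integers $|t_i|\lesssim\nu_i$ with
$$
\Big|\sum_iP_i(0)-u\Big|\le k^{-D}.
$$
The coefficients of each $P_i$ are then $O(1)$.

The *pattern* reads probe $j$ at local time 0 and pin $(i,l)$ at local time
$$
\tau_{il}=(D+1)(l\nu_i-t_i)+i .
$$
These times are $O(k)$. They are distinct and nonzero, because $\tau_{il}\equiv i\pmod{D+1}$ and $\tau_{il}$ increases with $l$. They satisfy $P_i(\tau_{il})=l$.

A *cycle* occupies the local times $-G/2<t\le G/2$, where $G$ is even and $G\ge8\max(J,\max_{i,l}|\tau_{il}|)$. It reads the pattern and otherwise reads the idle sensor.

To imitate $f\in\mathcal F$ on a cycle, give trend $i$ the level $f_0P_i(t)\chi(t/G)$. This path starts and ends in the zero state, and it reproduces the mean $lf_0$ at every pin. Absorb the remaining error at the probe in the measurement noise. By (2) with $e=1$, the cost is
$$
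\lesssim(f_j-uf_0)^2+f_0^2\big(G^{3-2J}+k^{-2D}\big). \tag{3}
$$

**Step 3: A cycle is informative.** Let
$$
\omega_{il}=\prod_{l'\ne l}\frac{P_i(0)-l'}{l-l'}=O(1).
$$
These are the Lagrange weights that recover the value at 0 of a polynomial of degree below $J$ from its values at $\tau_{i0},\dots,\tau_{i,J-1}$. Consider the statistic
$$
y_{\rm probe}-\sum_{i,l}\omega_{il}\,y_{(i,l)} .
$$
The state of a trend just before the pattern contributes a polynomial of degree below $J$ to its later levels, so this contribution cancels. What remains involves only the $O(k)$ noise variables that enter during the pattern, each with weight $O(k^{J-1})$.

The statistic therefore has variance $O(k^{2J})$, and the statistics of different cycles are independent. When $f_0=0$, its mean is $f_j$. By Proposition 1(b),
$$
g'W_n^\circ g\gtrsim\sum_{\text{completed cycles}}k^{-2J}g_j^2, \tag{4}
$$
where $k$ and $j$ are those of the cycle.

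**Step 4: The sampling rule.** Index the blocks by $a=a_0,a_0+1,\dots$, and set
$$
k_a=\lceil a^{1/(8J)}\rceil,\qquad G_a=2a^3,\qquad N_a=a^{6J-11}.
$$
Take $a_0$ large enough, depending only on $J$, that all the cycles below exist. Block $a$ consists of three parts, in this order:

1. $N_aG_a$ idle readings;
2. for each $j$, $N_a$ cycles with parameters $k_a$, $G_a$ and $u=u_j:=\mu_{a,j}/b$;
3. for each $i$ in turn, $J$ consecutive readings of pin $(i,0)$.

If some $u_j$ lies outside $[0,2]$ at the start of a block, the rule *abandons* and reads the idle sensor forever. All later information increments then vanish on $\mathcal F$.

Each $\mu_{a,j}$ is a $P_\pi$-martingale with mean $b$ and variance at most $s^2$. By Doob's maximal inequality, abandonment has probability at most $ds^2/b^2=ds$.

Let $n_a$ be the time at which the blocks before $a$ end. It is deterministic, and $n_a\lesssim a^{6J-7}$.

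**Step 5: The increment over a block.** The blocks are dependent, so we extend an optimal imitation of the past. Fix $f\in\mathcal F$, and let $\xi$ be its least-cost imitation up to time $n_a$. There have been $O(aN_a)$ non-idle readings. Imitating them by measurement noise alone shows that
$$
|\xi|^2=c_{n_a}(f)\lesssim aN_a|f|^2 .
$$

The closing readings of the previous block have mean zero. Under $\xi$, the corresponding levels therefore equal minus the measurement noises. The state of a trend is a fixed linear function of $J$ consecutive levels and the intervening noises, and at most $JD$ steps follow before time $n_a$. Hence each trend state at time $n_a$ has squared norm $O(|\xi|^2)$. For the first block this state is zero.

Left alone, each level would follow a polynomial of degree below $J$ with coefficients $O(|\xi|)$, with time measured from $n_a$. Multiply it by $\chi(t/(N_aG_a))$. This brings the trend to the zero state during the idle part. By (2) with $e=J-1$, the cost is
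$$
\lesssim\frac{|\xi|^2}{N_aG_a}\lesssim a^{-2}|f|^2 .
$$
Next imitate each cycle as in (3). The closing readings cost nothing. Since $N_aG_a^{3-2J}\le a^{-2}$ and $N_ak_a^{-2D}\le a^{-11}$, Proposition 1(a) yields
$$
f'\Omega_af\lesssim a^{-2}|f|^2+N_a\sum_j(f_j-u_jf_0)^2 . \tag{5}
$$

**Step 6: The record looks IC.** Consider a block before abandonment. At $f=\mu_a$ the last sum in (5) vanishes and $|\mu_a|\lesssim b$. Summing over blocks gives $\sum_a\mu_a'\Omega_a\mu_a\lesssim b^2=s$.

Taking $f_0=0$ in (5) gives $\|\Omega_a^\circ\|\lesssim N_a$. Since $k_a^{2J}\lesssim a^{1/4}$, inequality (4) shows that for $a\ge2a_0$,
$$
\lambda_{\min}(W^\circ_{n_a})\gtrsim a^{3/4}N_a=a^{6J-41/4}. \tag{6}
$$
Thus $\lambda_a\lesssim s^2N_a$ for all $a$, and $\lambda_a\lesssim a^{-3/4}$ for $a\ge2a_0$. By dominated convergence, $\sum_a\mathrm E_\pi\lambda_a^2\to0$ as $s\to0$.

Lemma 1(a) and Pinsker's inequality now show that the total variation distance on the infinite record tends to zero with $s$. So do the probabilities of abandonment and of $|f|>1$. Fix $s$ so that all three are at most $\varepsilon/2$.

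**Step 7: Growth.** Apply Lemma 1(b) at the times $n_a$ with $a=2^i$, taking $x=2\log i$. By (6) and the Borel–Cantelli lemma, almost surely on the event of no abandonment,
$$
2\log\Lambda_{n_a}(f)\ge\big(d(6J-\tfrac{41}4)-o(1)\big)\log a\qquad(a=2^i\to\infty).
$$

Given $f$, the martingale $\psi_n$ converges almost surely on $\{\sup_nc_n(f)<\infty\}$. On the complement it is $o(c_n(f))$, by the martingale strong law. The last display therefore forces $c_n(f)\to\infty$ and $2\log\Lambda_n(f)\sim c_n(f)$.

Finally, $c_n(f)$ is nondecreasing and $n_{2a}\lesssim a^{6J-7}$. Hence
$$
\liminf_n\frac{c_n(f)}{\log n}\ge d\,\frac{6J-41/4}{6J-7}\ge d\Big(1-\frac1J\Big),
$$
where the last inequality uses $J\ge3$. When $|f|\le1$ we have $\ell_n^{\mathcal F}\ge2\log\Lambda_n(f)$. The assertion about $\ell_n^{\mathcal F}$ thus holds with $Q$-probability at least $1-\varepsilon$, and with $P_0$-probability at least $1-2\varepsilon$. ∎

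### D. Proof of Theorem 3

Identify $\mathcal F$ isometrically with $\mathbb R^r$, and let $W$ be the restriction of $W_n$.

**Step 1: Reference matrices.** In each case there is a deterministic family $\mathcal H$ with $\log|\mathcal H|\le\beta$ such that every schedule has some $H\in\mathcal H$ with
$$
W+I\preceq H\preceq\kappa(W+I). \tag{7}
$$

In case (i), take $H=(n+1)I$.

In case (iii), $W=\sum_ZN_ZW_Z$, where $N_Z$ counts the uses of the set $Z$ and $W_Z$ is the information from one use. Round each positive count up to a power of two, and add $I$. Each rounded count has at most $3+\log_2n$ values.

In case (ii), the map from process noise to outputs is a section of the block Toeplitz operator with symbol $\mathbf C(I-z\mathbf A)^{-1}$. Thus $I\preceq\Gamma\preceq KI$, and $B'B/K\preceq W\preceq B'B$.

The rows of $B$ at time $t$ are rows of $\mathbf C(I-\mathbf A^t)(I-\mathbf A)^{-1}$. Drop the term $\mathbf A^t$ for $t>t_0$ to obtain $\bar B$, so that $\|B-\bar B\|\le1$. The matrix $\bar B'\bar B$ is determined by the first $t_0$ choices and the $p$ later sensor counts. Round these counts up as before to obtain $\bar W$, and put $H=2\bar W+3I$. Then
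$$
W+I\preceq2\bar B'\bar B+3I\preceq H\preceq4\bar B'\bar B+3I\preceq8B'B+11I\preceq11K(W+I).
$$

**Step 2: A mixture.** Draw $H$ uniformly from $\mathcal H$, draw an integer $i\ge0$ with probability $1/((i+1)(i+2))$, and then draw $f\sim N(0,2^iH^{-1})$. Let $M$ be the average of $\Lambda_n(f)$ under this prior. Under every rule $\mathrm E_0M=1$, so rejecting when $M\ge1/\varepsilon$ gives a test of level $\varepsilon$.

For a positive definite matrix $P$, completing the square gives
$$
\int\Lambda_n\,dN(0,P^{-1})=\det(I+P^{-1}W)^{-1/2}\max_f\Lambda_n(f)e^{-f'Pf/2}.
$$
Fix any $f$, and put $x=f'(W+I)f$. Take $H$ from (7), let $i\ge0$ be least with $2^i\ge f'Hf$, and set $P=2^{-i}H$. Then $f'Pf\le1$, and every eigenvalue of $P^{-1}W$ is at most $2^i\le1+2\kappa x$.

The smallest eigenvalue is at most $1+2x$. This is clear if $i=0$. Otherwise $f'Pf>1/2$, and the Rayleigh quotient at $f$ is at most $2x$. Hence
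$$
\log\det(I+P^{-1}W)\le(r-1)\log\kappa+r\log(2+2x).
$$
Keeping only this component of the mixture costs at most $2\beta+4\log(i+2)$ in $2\log M$. Therefore, on the event $M<1/\varepsilon$ and simultaneously for all $f$,
$$
2\log\Lambda_n(f)\le R_0+Cr\log(2+x),\qquad R_0=(r-1)\log\kappa+2\beta+C_\varepsilon\sqrt{\log\kappa}. \tag{8}
$$

**Step 3: Solving the inequality.** If $y,R_1\ge0$ and $y\le R_1+Cr\log(3+2y)$, then
$$
y\le R_1+C'r\log(R_1+2r). \tag{9}
$$
To see this, first deduce $y\le2R_1+C''r\log(2r)$ and then substitute. When $R_1\le C_\varepsilon(r\log\kappa+\beta)$, the last term in (9) is at most $C_\varepsilon[\rho(r,\kappa)+\beta]$. Here we use $r\log(1+\beta)\le r\log r+\beta$.

Let $\tilde f$ attain $\ell_n^{\mathcal F}$. Optimality along the segment from 0 gives $\tilde f'S_n\ge c_n(\tilde f)$. So $c_n(\tilde f)\le\ell_n^{\mathcal F}$, and $x\le\ell_n^{\mathcal F}+1$. Now (8) and (9) show that $\ell_n^{\mathcal F}\le R$ whenever $M<1/\varepsilon$. If $\mathcal F=\mathbb R^q$ and $W_n\succeq I$, the unrestricted maximizer has $x\le2\ell_n$, and the same argument applies.

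For the power statement, fix $|f|\le1$ and use (1) with $\lambda=1/(3\sqrt{\log\kappa})<1/2$. Outside an event of $P_f$-probability $\varepsilon$, acceptance implies
$$
(1-\lambda)c_n(f)\le R_0+C_\varepsilon\sqrt{\log\kappa}+Cr\log(3+c_n(f)).
$$
We have $(1-\lambda)^{-1}\le1+2\lambda$ and $\lambda R_0\le C_\varepsilon(r\sqrt{\log\kappa}+\beta)$. Thus (9) gives $c_n(f)\le R$. ∎

### E. Proofs of the Corollaries

*Corollary 1.* Let $\mathcal E$ be the event in Theorem 1.

For (a), $\mathcal E$ implies $\ell_n^{\mathcal F}\ge R_L$. This is an event of the record, so passing from $Q$ to $P_0$ costs at most $\varepsilon$.

For (b), the test accepts with $Q$-probability at least $1-\alpha-\varepsilon$. Intersect this event with $\mathcal E$, and choose an $f$ in the unit ball that does at least as well as the average.

For (c), the region covers $f$ and $\mathcal E$ holds with $P_\pi$-probability at least $1-\alpha-\varepsilon$. So with $P_0$-probability at least $1-\alpha-2\varepsilon$, it contains a point of non-centrality at least $R_L$. It contains 0 with $P_0$-probability at least $1-\alpha$. ∎

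*Corollary 2.* Apply Theorem 1 with $L=\sqrt n$ and $\varepsilon=1/4$. Run Algorithm 1 for $n$ steps, finish the current block, and restart with the original prior. Each period lasts at most $2n$ steps, and different periods involve disjoint noise variables.

If a period starts after time $k$, then $\ell(k+n,k)$ is at least that period's own $\ell_n^{\mathcal F}$. By Corollary 1(a), these statistics exceed $h$ with probability at least $1/2$, independently across periods. The mean run length is therefore at most $4n$.

For a deterministic schedule, each $\ell(t,k)$ is chi-square under $P_0$, with at most $q$ degrees of freedom. The probability of an alarm by time $10n$ is at most $100n^2P(\chi_q^2>h)$. This is at most $1/2$ for a suitable $h=(4+o(1))\log n$, and the mean run length is then at least $5n$. ∎
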